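# Beating the LP Bound for Triangle and Odd-Cycle Covers Is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristics for correlation clustering and Max-Cut can be certified by bounding from below the number of edges needed to cover the (bad) triangles of a graph. Scalable methods obtain such bounds from a linear program (LP), and Lüderssen, Bercea and Neumann asked whether one can do better. We give a negative answer for the worst case. For every $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish graphs whose triangles can be covered by a $1/4+\varepsilon$ fraction of the edges from graphs that need a $1/2-\varepsilon$ fraction. This matches two classical guarantees at once: the LP loses at most a factor 2, and half of the edges always suffice. Hence, unless the polynomial hierarchy collapses, no efficiently checkable certificate improves the LP's worst-case guarantee at any fixed cover density. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the known $2/3$-approximation for the maximum triangle-free subgraph is optimal. Under the same assumption, we obtain the tight ratios $k-1$ for covering $k$-cycles and $(k-1)/(2k-3)$ for the maximum subgraph without $k$-cycles, for every fixed odd $k\ge3$. Against sum-of-squares relaxations of small polynomial degree, our gaps hold unconditionally.

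## 1. Introduction

Every clustering of a signed graph makes a mistake on each bad triangle, and every cut of a graph misses an edge of each triangle. A lower bound for the MIN EDGE TRIANGLE COVER (MINETCOVER) problem therefore certifies the quality of solutions for both correlation clustering (CC) and MAX CUT. The usual bound is a packing of triangles, that is, a dual solution of the covering LP (Veldt, 2022; Fischer et al., 2025). Lüderssen et al. (2026) compute such packings on graphs with millions of edges and use them to obtain instance-specific approximation ratios. They leave open whether the integrality gap can be exploited to get bounds that exceed the LP.

The LP value is at least half of the optimum (Krivelevich, 1995), and beating this factor is as hard as beating it for vertex cover (Kortsarz et al., 2010). However, in that reduction the covers become a vanishing fraction of the edges as the gap approaches 2. For MAX CUT and the agreement version of CC, a bound $\mathrm{LB}$ on a graph with $m$ edges is used through the quantity $m-\mathrm{LB}$. It matters only when it is a constant fraction of $m$. This leads to the question: *When a constant fraction of the edges must be deleted, can any efficiently checkable certificate guarantee more than the LP?*

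**Our contributions.** We show that none can, unless the polynomial hierarchy collapses.

Our main result (Theorem 2) is that covers of size $(1/4+\varepsilon)m$ and $(1/2-\varepsilon)m$ are NP-hard to tell apart under randomized reductions. Thus, even if a graph has a triangle-free subgraph with almost three quarters of its edges, it is hard to do noticeably better than a random cut. The instances are simple and unweighted, and they can be signed so that all triangles are bad. For cycles of any fixed odd length $k$, the same holds with $1/(2k-2)$ in place of $1/4$.

We derive three consequences for every fixed odd $k\geq 3$.

- Unless the polynomial hierarchy collapses, the LP has the best possible worst-case guarantee among efficiently checkable certificates, at every fixed cover density below $1/2$ (Corollary 7).
- Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, both algorithms of Kortsarz et al. (2010) for odd $k$ are optimal. Their ratios are $k-1$ for covering $k$-cycles and $(k-1)/(2k-3)$ for the maximum subgraph without $k$-cycles. For triangles the latter is $2/3$ (Corollary 8).
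- Unconditionally, the gap of Theorem 2 persists for the sum-of-squares relaxation of degree $n^{c}$, where $c=c(k,\varepsilon)>0$ (Theorem 9).

The main obstacle is that in the NO case *no* way of keeping more than half of the edges may work. In particular, no part of the graph can be protected by giving it an overwhelming weight. Our reduction starts from a very sparse random bipartite graph with labeled edges. It joins two vertices on the same side only when they happen to be connected by many paths with prescribed labels. Such pairs are rare enough to create almost no unintended short cycles. They are also frequent enough to let us transfer a Mantel-type inequality from dense graphs.

**Related Work.** Krivelevich (1995) proved that the triangle LP has integrality gap at most 2. Kortsarz et al. (2010) extended this to $k-1$ for odd $k$ and derived the ratio $(k-1)/(2k-3)$ for the maximization problem. They also showed that a $(2-\varepsilon)$-approximation for covering would give one for vertex cover. That is hard under the Unique Games Conjecture (Khot and Regev, 2008), and a recent preprint removes the conjecture (OpenAI, 2026). So the covering factor for $k=3$ is not new. To our knowledge, no matching hardness was known for covering with odd $k\ge5$, or for maximization with any odd $k$. Our proof uses neither the conjecture nor the preprint. For bad triangles, Adriaens and Tatti (2026) give 2-approximations and a reduction from vertex cover.

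Baron and Kahn (2016) constructed graphs with triangle cover number close to $m/2$ and packing number close to $m/4$. Theorem 2 is a computational counterpart of their result. We borrow their layout of two sides with half of the edges running across.

Guruswami and Lee (2017) proved nearly tight hardness for destroying small subgraphs by deleting *vertices*. They also use randomness to avoid unintended copies. Our first step adapts the intersecting-family argument of Dinur et al. (2005). Our passage from sparse to dense graphs follows the transference method of Conlon and Gowers (2016), with the duality argument of Gowers (2010) and Reingold et al. (2008). Since our number of labels grows with the input, we prove the version that we need.

## 2. Preliminaries

We consider simple graphs with $n$ vertices and $m$ edges. Throughout, $k\ge3$ is a fixed odd integer and $s=k-1$.

**Cycle Covers.** We write $\mathrm{OPT}_k(G)$ for the smallest number of edges that meet every cycle of length $k$. For $k=3$ this is MINETCOVER with all triangles forbidden. The largest subgraph without $k$-cycles has $m-\mathrm{OPT}_k(G)$ edges. In a signed graph, a cycle is *bad* if it has exactly one negative edge.

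**The LP Bound.** Let $\mathrm{LP}_k(G)$ be the minimum of $\sum_e x_e$ over all $x\ge0$ with $\sum_{e\in C}x_e\ge1$ for every $k$-cycle $C$. It equals the value of a maximum fractional packing of $k$-cycles. The following guarantees are known (Krivelevich, 1995; Kortsarz et al., 2010; Adriaens and Tatti, 2026).

**Lemma 1.** *Every graph satisfies $\mathrm{LP}_k\le \mathrm{OPT}_k\le\min\{s\cdot\mathrm{LP}_k,\ m/2\}$, and a cover within this upper bound can be found in polynomial time. The same holds for covering the bad $k$-cycles of a signed graph.*

**Certificates.** A *certificate system* is a polynomial-time verifier that receives a graph $G$, a number $\mathrm{LB}$ and a string of polynomial length, and never accepts if $\mathrm{LB}>\mathrm{OPT}_k(G)$. It *certifies* $\mathrm{LB}$ on $G$ if it accepts some string. We place no limit on the time needed to find that string.

**Sum-of-Squares.** A *pseudo-expectation* of degree $d$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$ in $0/1$ variables, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le d/2$. It satisfies an equation $P=0$ if $\tilde{\mathbb E}[PP']=0$ whenever $\deg P+\deg P'\le d$. The degree-$d$ *sum-of-squares bound* is the minimum of $\tilde{\mathbb E}\sum_ex_e$ subject to $\prod_{e\in C}(1-x_e)=0$ for every $k$-cycle $C$.

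**Results That We Use.** A *$\Delta$-formula* is a 3CNF formula in which each clause has three distinct variables and each variable occurs in at most $\Delta$ clauses. Its *value* is the largest fraction of clauses that one assignment satisfies.

The *$b$-fold game* of such a formula has a set $V$ of all $b$-tuples of clauses and a set $U$ of all $b$-tuples of variables. There is a constraint $(u,v)$ whenever each variable of $u$ occurs in the corresponding clause of $v$. An *answer* for $v$ is an element of $R=[7]^b$, naming a satisfying assignment for each of its clauses. An answer for $u$ is an element of $\Sigma=\{0,1\}^b$. The constraint is satisfied if the restriction map $\pi_{vu}:R\to\Sigma$ sends the first answer to the second. Each $v$ lies in exactly $3^b$ constraints, and each $u$ in at most $\Delta^b$.

- **(F1)** For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable 5-formulas from those of value at most $1-\gamma_0$ (Arora et al., 1998; Feige, 1998).
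- **(F2)** For all $\gamma_0,\xi>0$ there is a $b$ such that, if the formula has value at most $1-\gamma_0$, no answers satisfy more than a $\xi$ fraction of the constraints of its $b$-fold game (Raz, 1998).
- **(F3)** Let $\mu_q$ be the law of a random set that contains each element independently with probability $q$. For all $0<q<1-1/s$ and $\delta>0$ there is a $t$, independent of the ground set, such that every family with $\mu_q$-measure at least $\delta$ has $s$ members, possibly repeated, with fewer than $t$ common elements (Dinur et al., 2005, building on work of Frankl).
- **(F4)** For suitable constants $C_0,c_0>0$, a random 3CNF formula with $n$ variables and $C_0n$ clauses has, with probability $1-o(1)$, value at most $0.9$ and a pseudo-expectation of degree $c_0n$ that satisfies all clauses (Grigoriev, 2001; Schoenebeck, 2008).

All proofs appear in Appendix A.

## 3. Hardness of Covering Odd Cycles

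**Theorem 2.** *For every odd $k\ge3$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm that maps a SAT instance to a simple unweighted graph $G$ such that, with probability $1-o(1)$:*

1. *If the instance is satisfiable, then $\mathrm{OPT}_k(G)\le\big(\frac1{2(k-1)}+\varepsilon\big)m$.*
2. *If it is unsatisfiable, then $\mathrm{OPT}_k(G)\ge\big(\frac12-\varepsilon\big)m$.*

*Moreover, $G$ has no odd cycle shorter than $k$, and its edges come with signs under which every $k$-cycle is bad.*

The reduction has two steps. The first produces a set system, and the second realizes it by the cycles of a graph.

### 3.1. From Formulas to Labels and Types

The set system consists of a set $Y$ of *labels*, a set $Z$ of *types*, and a list $\mathcal E_z\subseteq Y^s$ for each type $z$. A set $I\subseteq Y$ *triggers* $z$ if some tuple of $\mathcal E_z$ lies in $I^s$. Labels will be placed on positive edges and types on negative edges.

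**Lemma 3.** *Fix $\Delta$, $\gamma_0>0$ and $0<\delta<1/2$. There are a constant $D$ and a deterministic polynomial-time algorithm that maps a $\Delta$-formula to a system with $1\le|\mathcal E_z|\le D$ for all $z$ and the following properties.*

1. *Every truth assignment $\chi$ defines sets $I_\chi\subseteq Y$ and $Z_\chi\subseteq Z$. Their sizes do not depend on $\chi$, and $|I_\chi|\ge(1-1/s-\delta)|Y|$ and $|Z_\chi|\le\delta|Z|$. The membership of any one element depends on $O(1)$ variables.*
2. *For every $z$ and every tuple in $\mathcal E_z$, there are $O(1)$ clauses such that, if $\chi$ satisfies them and the tuple lies in $I_\chi^s$, then $z\in Z_\chi$.*
3. *If the formula has value at most $1-\gamma_0$, then every $I$ with $|I|\ge\delta|Y|$ triggers at least $(1-\delta)|Z|$ types.*

### 3.2. From Labels and Types to a Graph

**Parameters.** We may assume $\varepsilon<1/2$. Set $\gamma=\varepsilon/6$ and $\delta=\gamma^{s+1}$, and let $D$ be given by Lemma 3. Define the constants

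$$\zeta=\frac{\delta\gamma^s}{2D},\qquad K=\left\lceil\frac{\ln(1/\gamma)}{\zeta}\right\rceil,\qquad J=KD,\qquad h=Js,\qquad M=\left\lceil\frac{12}{\gamma^2}\right\rceil,$$

$$\beta=\frac{J(s-1)}{h-1},\qquad c=\frac1{2kh^2}.$$

Note that $J\ge3$ and $1-1/s<\beta<1$. Let $N=(|Y|+|Z|)^{8kh/c}$, and let $p$ be the power of two with $N^{-\beta+c}/2<p\le N^{-\beta+c}$. All $o(\cdot)$ terms refer to $N\to\infty$.

**Theta Graphs.** Let $\Theta$ consist of two *poles* joined by $J$ internally disjoint paths of length $s$. Its edges are $e_1,\dots,e_h$. For each type $z$, assign a tuple of $\mathcal E_z$ to each of the $J$ paths, using every tuple at least $K$ times. Reading the tuples from the first pole to the second gives each edge $e_i$ a label $\ell_z(e_i)$.

Let $A$ and $B$ be disjoint sets of size $N$, and let $\Omega=A\times B$. For a side $o\in\{A,B\}$, let $\Phi_o$ be the set of injective maps $V(\Theta)\to A\cup B$ that send both poles to side $o$ and every edge to a pair in $\Omega$. Such maps exist because $s$ is even.

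Suppose some pairs of $\Omega$ carry labels. A *candidate* is a pair $(z,\phi)$ with $\phi\in\Phi_A\cup\Phi_B$ such that $\phi(e_i)$ has label $\ell_z(e_i)$ for every $i$. Its *theta* is the image $\phi(\Theta)$.

For a graph $X$, put $\psi(X)=|V(X)|-\beta|E(X)|$. A theta is *crowded* if it lies in a graph $X$ formed by at most $kh$ labeled pairs with $\psi(X)<2-\beta$. Finally, set

$$m_0=p|Y|N^2,\qquad \Gamma=|\Phi_A|\,p^h,\qquad \rho=\frac{Mm_0}{2|Z|\Gamma}.$$

---

**Algorithm 1** The Reduction

1. Compute the labels, types and lists of Lemma 3.
2. Label the pairs of $\Omega$ independently. A pair receives each $y\in Y$ with probability $p$, and otherwise no label. The labeled pairs are the *positive edges*.
3. Select each candidate independently with probability $\rho$.
4. Discard each selected candidate whose theta is crowded or is also the theta of another selected candidate.
5. For each remaining candidate $(z,\phi)$, join its poles by a *negative edge* of type $z$. Call the resulting graph $W$.
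6. Return the graph $G$ on $(A\cup B)\times[M]$ defined as follows. A positive edge $xx'$ of $W$ yields the edges $(x,i)(x',j)$ for all $i,j$. A negative edge $xx'$ yields the edges $(x,i)(x',i)$ for all $i$. Signs, labels and types are inherited.

---

The last step makes the two sign classes nearly equal in size.

**Overview of the Analysis.** A *page* is a $k$-cycle formed by a negative edge and one of the $J$ paths of its theta. Our first lemma shows that pages are the only short odd cycles, which yields completeness.

**Lemma 4.** *The graph $W$ is simple, and every cycle of $W$ that has length at most $k$ and contains a negative edge is a page. Furthermore, $\rho=o(1)$, and with probability $1-o(1)$ Step 4 discards only $o(m_0)$ candidates.*

For soundness, we replace sets of positive edges by bounded functions on $\Omega$. Let $\nu_y:\Omega\to\{0,1/p\}$ equal $1/p$ exactly on the pairs with label $y$. For functions on $\Omega$, write

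$$\Lambda_o(f_1,\dots,f_h)=\mathbb E_{\phi\in\Phi_o}\prod_{i=1}^h f_i(\phi(e_i)).$$

**Lemma 5.** *With probability $1-o(1)$, the following holds. To every label $y$ and every function $0\le f\le\nu_y$ one can assign a* model *$\tilde f:\Omega\to[0,1]$, with $\tilde\nu_y=1$, such that*

$$\mathbb E f=\mathbb E\tilde f+o(1)\qquad\text{and}\qquad\Lambda_o(f_1,\dots,f_h)=\Lambda_o(\tilde f_1,\dots,\tilde f_h)+o(1)$$

*for both sides $o$ and all such functions $f,f_1,\dots,f_h$. The error terms are uniform.*

It remains to understand bounded functions. A *walk* is any sequence $(x_0,\dots,x_s)$ that alternates between $A$ and $B$. Given functions $g_y:\Omega\to[0,1]$ and a path $P$ with labels $(y_1,\dots,y_s)$, let $d_P(x,x')$ be the average of $\prod_i g_{y_i}(x_{i-1}x_i)$ over all walks from $x$ to $x'$. Define

$$\mathrm{surv}_o=\mathbb E_{z\in Z}\ \mathbb E_{x,x'\in o}\ \prod_{P}\big(1-d_P(x,x')\big),$$

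where $P$ ranges over the $J$ paths of $\Theta$ labeled by $\ell_z$. This models the fraction of negative edges on side $o$ that can be kept.

**Lemma 6.** *Suppose that every $I\subseteq Y$ with $|I|\ge\delta|Y|$ triggers at least $(1-\delta)|Z|$ types. Then all functions $g_y:\Omega\to[0,1]$ satisfy*

$$\mathbb E_y\mathbb E\, g_y+\tfrac12(\mathrm{surv}_A+\mathrm{surv}_B)\le1+8\gamma .$$

In words, keeping some fraction of the positive edges forces us to give up nearly the same fraction of the negative ones.

## 4. Consequences for Certificates and Algorithms

By Lemma 1, a fractional packing certifies $\mathrm{LB}=\theta m/(k-1)$ on every graph with $\mathrm{OPT}_k\ge\theta m$. This guarantee cannot be improved.

**Corollary 7.** *Fix an odd $k\ge3$ and rational numbers $0<\theta<1/2$ and $\varepsilon>0$. Unless the polynomial hierarchy collapses, no certificate system certifies a bound of at least $\big(\frac{\theta}{k-1}+\varepsilon\big)m$ on all graphs with $\mathrm{OPT}_k\ge\theta m$. This remains true for graphs of maximum degree at most $n^\varepsilon$.*

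Lemma 1 also yields the two approximation ratios of Kortsarz et al. (2010), and Theorem 2 matches both.

**Corollary 8.** *Fix an odd $k\ge3$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm approximates $\mathrm{OPT}_k$ within $k-1-\varepsilon$, or the maximum subgraph without $k$-cycles within $\frac{k-1}{2k-3}+\varepsilon$.*

Since the reduction is local, it also gives a result without complexity assumptions.

**Theorem 9.** *For every odd $k\ge3$ and $\varepsilon>0$, there are $c'>0$ and arbitrarily large graphs with $\mathrm{OPT}_k\ge(\frac12-\varepsilon)m$ whose sum-of-squares bound of degree $n^{c'}$ is at most $\big(\frac1{2(k-1)}+\varepsilon\big)m$.*

All $k$-cycles in our instances are bad. Hence these three statements also hold for covering the bad $k$-cycles of incomplete signed graphs. For $k=3$, this is the relaxation used to certify CC.

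## 5. Conclusion

We showed that the LP bound for covering triangles, or cycles of any fixed odd length, has the best possible worst-case guarantee at every fixed cover density, unless the polynomial hierarchy collapses. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we also determined the approximability of the covering and maximization problems.

These are worst-case results about covers. They leave room for better bounds on particular networks, and for certificates of MAX CUT or CC that do not pass through a cover. Two questions remain open. Our reduction is randomized, and we do not know a deterministic one. Our instances have degree at most $n^\varepsilon$, but we do not know whether the ratio $2/3$ stays optimal for large constant arboricity.

# A. Omitted Proofs

## A.1. Proof of Lemma 1

We recall the known argument. The edges missed by a cut of size at least $m/2$ form a cover. For bad cycles, the smaller sign class does.

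For the factor $s$, drop all edges that lie in no forbidden cycle and solve the LP. If some edge has value at least $1/s$, add it to the cover, delete it, and repeat. The LP value falls by at least $1/s$.

Otherwise every edge has positive value, since it lies on a forbidden cycle whose other $s$ edges have total value below 1. By complementary slackness, an optimal packing saturates all $m'$ remaining edges. So the LP value is $m'/k$, and the cover of size at most $m'/2$ is within a factor $k/2\le s$ of it. ∎

## A.2. Proof of Lemma 3

Choose a rational $q\in[1-1/s-\delta,\,1-1/s)$, and let $t$ be given by (F3) for $q$ and $\delta/2$. Put $L_0=\lceil(8/\delta)\ln(1/\delta)\rceil$. Choose a rational $0<\eta\le\delta/L_0$, and set $L=\lceil\eta^{-t}\rceil$ and $\xi=\delta/(4Lt^2)$. Take the game from (F2) for this $\xi$. Let $Q$ be a common denominator of $q$ and $\eta$.

**Construction.** A label is a pair $y=(v,a)$ with $v\in V$ and $a\in[Q]^R$. We say that $y$ lies over $v$, and we put $S(y)=\{r\in R:a_r\le qQ\}$.

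A *basic type* $z$ consists of a constraint $(u,v_0)$ and a vector $a\in[Q]^\Sigma$. Put $S(z)=\{\sigma\in\Sigma:a_\sigma\le\eta Q\}$. Its list contains all tuples $(y_1,\dots,y_s)$ whose entries lie over one common neighbor $v$ of $u$ and satisfy

$$\pi_{vu}\big(S(y_1)\cap\dots\cap S(y_s)\big)\subseteq S(z).$$

A type is an $L_0$-tuple of basic types, and its list is the union of their lists. Lists have bounded size. They are nonempty because $S(y)$ can be empty.

**Properties 1 and 2.** An assignment $\chi$ gives each $u$ an answer $\sigma_u$. It gives each $v$ the corresponding answer $r_v$ if it satisfies the clauses of $v$, and a fixed default answer otherwise.

Let $I_\chi$ contain the labels $y$ over $v$ with $r_v\in S(y)$. Let $Z_\chi$ contain the types that have a component $z$, with constraint $(u,v_0)$, such that $\sigma_u\in S(z)$. These sets have densities exactly $q$ and $1-(1-\eta)^{L_0}\le\delta$, and each membership depends on $O(1)$ variables.

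Suppose a tuple over $v$ from the list of a basic type $z$ lies in $I_\chi^s$, and $\chi$ satisfies the clauses of $v$. Then $r_v$ belongs to every $S(y_i)$, so $\sigma_u=\pi_{vu}(r_v)\in S(z)$. This proves Property 2.

**Property 3.** Let $|I|\ge\delta|Y|$. Call $v$ *heavy* if $I$ contains at least a $\delta/2$ fraction of the labels over $v$. At least a $\delta/2$ fraction of all $v$ are heavy, so at least this fraction of the constraints have a heavy endpoint. By (F3), each heavy $v$ has $s$ labels in $I$ whose sets intersect in some $T_v$ with $|T_v|<t$.

For $u\in U$, consider the sets $\pi_{vu}(T_v)$ over its heavy neighbors $v$. Call $u$ *hit* if one of these sets is empty or $L$ of them are pairwise disjoint. If $u$ is hit, a random $S(z)$ contains one of the sets with probability at least $1-(1-\eta^t)^L\ge1/2$. In that case $I$ triggers $z$.

If $u$ is not hit, the union $H_u$ of a maximal disjoint subfamily has size at most $Lt$ and meets all the sets. Give such a $u$ a random answer from $H_u$, if this is nonempty, and give its heavy neighbors $v$ random answers from $T_v$. Each constraint with $v$ heavy and $u$ not hit is then satisfied with probability at least $1/(Lt^2)$. By (F2), these constraints make up at most an $Lt^2\xi=\delta/4$ fraction of all constraints.

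Hence at least a $\delta/4$ fraction of the constraints have a hit endpoint, and $I$ triggers at least a $\delta/8$ fraction of the basic types. The fraction of types that it does not trigger is at most $(1-\delta/8)^{L_0}\le\delta$. ∎

## A.3. Proof of Lemma 4

**Claim 10.** *Every subgraph $X\subseteq\Theta$ with at least two vertices has $\psi(X)\ge2-\beta$. Equality holds exactly when $X$ is a single edge with its endpoints or $X=\Theta$.*

*Proof.* Suppose $X$ contains exactly $j$ complete paths. If $j=0$, then $X$ is a forest, so $\psi(X)$ is its number of components plus $(1-\beta)|E(X)|$. The claim follows in this case.

Let $j\ge1$. Since $s-1-\beta s=-\beta/J$, the complete paths together have $\psi=2-j\beta/J$. An incomplete path contributes no more edges than interior vertices, so it cannot lower $\psi$. ∎

**Few Candidates Are Discarded.** Our choice of $N$ gives

$$(|Y|+|Z|)^{2kh}= N^{c/4}.\tag{1}$$

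Up to constant factors, $\Gamma$ equals $N^{2-\beta+hc}$ and $m_0$ equals $|Y|N^{2-\beta+c}$. Hence $|Z|\rho=o(1)$.

The expected number of selected candidates is $Mm_0$, and each theta belongs to $O(|Z|)$ candidates. So in expectation only $O(|Z|\rho m_0)=o(m_0)$ selected candidates share their theta with another one.

All values of $\psi$ are multiples of $1/(h-1)$. Thus a graph $X$ with at most $kh$ edges and $\psi(X)<2-\beta$ satisfies $\psi(X)+c|E(X)|\le2-\beta-1/(2h)$. Its expected number of copies among the positive edges is $O(|Y|^{kh}N^{2-\beta-1/(2h)})$. There are $O(1)$ such graphs without isolated vertices, and each copy contains $O(1)$ thetas. By (1), the expected number of candidates with a crowded theta is $o(m_0)$. Markov's inequality now bounds the number of discarded candidates.

**Simplicity.** Suppose two distinct thetas have the same poles. Their intersection is neither a single edge nor a whole theta. Since

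$$\psi(X\cup X')=\psi(X)+\psi(X')-\psi(X\cap X'),\tag{2}$$

Claim 10 shows that their union has $\psi<2-\beta$. Both are therefore crowded, and $W$ has no parallel edges.

**Short Cycles Are Pages.** We use the following *gluing property*. If two graphs of girth at least $g\ge3$ intersect in exactly one edge and its endpoints, then every cycle of length at most $g$ in their union lies in one of them. Indeed, any other cycle has length at least $2(g-1)>g$.

Let $C$ be a cycle of length at most $k$ with a negative edge. Its *pieces* are its positive edges and the thetas of its negative edges. Each piece has $\psi=2-\beta$. As these thetas are not crowded,

$$\psi(X)\ge2-\beta\quad\text{for every union $X$ of pieces that includes a theta.}\tag{3}$$

Call two pieces adjacent if they share an edge, and call the resulting connected components *clusters*. We identify a cluster with the union of its pieces.

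**Claim 11.** *Every cluster has $\psi=2-\beta$. It is either a single edge, or it is built by adding its thetas one at a time, each meeting the union of the earlier ones in exactly one edge and its endpoints.*

*Proof.* A cluster without thetas is one edge. In any other cluster, the edge pieces lie inside thetas. We can therefore order its thetas so that each $\Theta'$ after the first shares an edge with the union $X$ of its predecessors.

Assume inductively that $\psi(X)=2-\beta$. Then (2), (3) and Claim 10 force $\psi(X\cap\Theta')=\psi(X\cup\Theta')=2-\beta$. So $X\cap\Theta'$ is a single edge or all of $\Theta'$.

Suppose it is all of $\Theta'$. Thetas have girth $2s$, so by the gluing property any two paths of $\Theta'$ lie in one earlier theta. Earlier thetas share at most one edge, while a path has $s\ge2$ edges. Hence all paths of $\Theta'$ lie in the same earlier theta, which then equals $\Theta'$. Step 4 excludes this. ∎

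Suppose there are $r\ge2$ clusters $X_1,\dots,X_r$, with union $X$. They are edge-disjoint. Consider the bipartite graph that joins each cluster to its vertices. It is connected because $C$ has an edge in every cluster.

Traversing $C$ and recording each change of cluster gives a closed walk in this bipartite graph. The walk visits each vertex of change only once, between two different clusters. So the bipartite graph contains a cycle and has at least as many edges as nodes, that is, $\sum_i|V(X_i)|\ge r+|V(X)|$. Since $r\le k$ and $s(1-\beta)<1$, we get

$$\psi(X)\le r(2-\beta)-r\le k(1-\beta)<2-\beta,$$

which contradicts (3).

So there is only one cluster. Adding the negative edge to each of its thetas gives graphs of girth $k$, which are still glued along single edges. By the gluing property, $C$ lies in one of them. As $C$ uses the negative edge of that graph, it is a page. ∎

## A.4. Proof of Lemma 5

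Write $\langle f,g\rangle=\mathbb E_{x\in\Omega}f(x)g(x)$. A *majorant* is one of the functions $\nu_y$ or the constant 1. A *test* is a function

$$g(x)=\mathbb E_{\phi\in\Phi_o}\Big[\prod_{j\ne i}f_j(\phi(e_j))\ \Big|\ \phi(e_i)=x\Big],$$

where $o$ is a side, $i\in[h]$, and $0\le f_j\le\omega_j$ for majorants $\omega_j$. Let $\mathcal C$ be the convex hull of the tests and their negatives. We will show that, with probability $1-o(1)$,

$$|\langle\nu_y-1,\,g^+\rangle|=o(1)\quad\text{uniformly for $y\in Y$ and $g\in\mathcal C$,}\tag{4}$$

where $g^+=\max\{g,0\}$. By the Chernoff bound, we may assume $\mathbb E\nu_y\le2$ for all $y$.

**Overlaps Are Rare.** Fix $o$, $i$ and majorants $\omega_1,\dots,\omega_h$. Let $\bar g$ be the test with $f_j=\omega_j$ for all $j\neq i$. Draw $x\in\Omega$ uniformly, and then draw $\phi,\phi'\in\Phi_o$ independently subject to $\phi(e_i)=\phi'(e_i)=x$. Let $\mathcal O$ be the event that their images share a third vertex.

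For $j\ne i$, let $w_j=\omega_j(\phi(e_j))/p$ if $\phi(e_j)=\phi'(e_j)$, and let $w_j=\omega_j(\phi(e_j))\,\omega_j(\phi'(e_j))$ otherwise. Define

$$\Xi=\mathbb E_{x,\phi,\phi'}\Big[\mathbf 1_{\mathcal O}\,\omega_i(x)\prod_{j\ne i}w_j\Big],\qquad\Xi'=\langle\omega_i,(\bar g-1)^2\rangle.$$

**Claim 12.** *With probability $1-o(1)$, we have $\Xi,\Xi'\le N^{-c/2}$ for all choices of $o$, $i$ and the majorants.*

*Proof.* Suppose the two images share $v\ge3$ vertices and $e\ge1$ edges. This has probability $O(N^{2-v})$. In the expectation over the labeling, each shared pair other than $x$ contributes a factor of at most $1/p$, and every other pair contributes 1.

Claim 10 gives $v-2\ge\beta(e-1)$. Thus $N^{2-v}p^{1-e}=O(N^{-c})$ if $e\ge2$, and it is at most $1/N$ if $e=1$. Hence $\Xi$ has expectation $O(N^{-c})$.

Both $\langle\omega_i,1\rangle$ and $\langle\omega_i,\bar g\rangle$ have expectation 1. In $\langle\omega_i,\bar g^2\rangle$, the terms outside $\mathcal O$ contribute at most 1 in expectation, and those inside contribute at most $\Xi$. So $\Xi'$ also has expectation $O(N^{-c})$.

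By (1) there are $O(|Y|^h)=O(N^{c/4})$ choices. Markov's inequality and a union bound finish the proof. ∎

**Tests Have Short Descriptions.** Put $\tau=N^{-c/(4h)}$. For sets $S_j\subseteq\Omega$ with $j\ne i$, define $g_S$ by the formula for a test, using $\mathbf 1_{S_j}/(\tau p)$ in place of $f_j$. Let $\mathcal S$ consist of the functions $\pm\min\{g_S,2\}$, over all $o$, $i$ and $S$ with $\sum_j|S_j|\le6h\tau pN^2$. This family does not depend on the labeling, and $\log|\mathcal S|=O(\tau pN^2\log N)$.

Fix a label $y$, and let $\|w\|^2=\langle1+\nu_y,w^2\rangle$.

**Claim 13.** *On the event of Claim 12, every test $g$ is within distance $O(N^{-c/8})$ of $\mathcal S$ in this norm.*

*Proof.* Put each pair $x'$ into $S_j$ with probability $\tau pf_j(x')\le1$, independently over all $x'$ and $j$. Then $\mathbb E_Sg_S(x)=g(x)$.

In the second moment of $g_S(x)$, two maps are correlated only if $\phi(e_j)=\phi'(e_j)$ for some $j\ne i$, which implies $\mathcal O$. Every position $j$ contributes at most $w_j/\tau$. Applying Claim 12 with $\omega_i=1$ and with $\omega_i=\nu_y$ gives

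$$\mathbb E_S\|g_S-g\|^2\le2\tau^{-h}N^{-c/2}=2N^{-c/4}.$$

Also $\mathbb E_S\sum_j|S_j|\le2h\tau pN^2$. By Markov's inequality, some outcome meets both bounds up to a factor 3. Since $g\le\bar g$, this outcome satisfies

$$\|g-\min\{g_S,2\}\|\le\|(g-2)^+\|+\|g-g_S\|\le\|\bar g-1\|+\|g-g_S\|=O(N^{-c/8}).\qquad∎$$

**The Union Bound.** Let $\mathcal A$ be the set of averages of $T=\lceil\log^2N\rceil$ members of $\mathcal S$. For $w\in\mathcal A$, the function $w^+$ is fixed and takes values in $[0,2]$. By the Chernoff bound, $|\langle\nu_y-1,w^+\rangle|>1/\log N$ has probability $\exp(-\Omega(pN^2/\log^2N))$. As $\log|\mathcal A|=O(\tau pN^2\log^3N)$, with probability $1-o(1)$ this happens for no $w$ and no $y$.

Every convex combination of $\mathcal S$ is within $O(T^{-1/2})$ of $\mathcal A$, as one sees by sampling $T$ of its terms independently. By Claim 13, every $g\in\mathcal C$ is therefore within $o(1)$ of some $w\in\mathcal A$. Finally,

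$$|\langle\nu_y-1,g^+-w^+\rangle|\le\langle1+\nu_y,|g-w|\rangle\le\sqrt3\,\|g-w\|.$$

This proves (4).

**Constructing the Models.** Let $0\le f\le\nu_y$. The minimax theorem and (4) give

$$\min_{\tilde f:\Omega\to[0,1]}\ \max_{g\in\mathcal C}\ \langle f-\tilde f,g\rangle=\max_{g\in\mathcal C}\big(\langle f,g\rangle-\langle1,g^+\rangle\big)\le\max_{g\in\mathcal C}\langle\nu_y-1,g^+\rangle=o(1).$$

Take a minimizer as the model. Then $|\langle f-\tilde f,g\rangle|=o(1)$ for every test $g$. For $f=\nu_y$, the constant 1 has the same property by (4), because tests are nonnegative.

The constant 1 is a test, so the means agree up to $o(1)$. Now replace the arguments of $\Lambda_o$ by their models one at a time. Each replacement changes the value by $\langle f_i-\tilde f_i,g\rangle=o(1)$ for some test $g$. ∎

## A.5. Proof of Lemma 6

Let $\mu=\mathbb E_y\mathbb E\,g_y$, and let $H_y$ be the bipartite graph of the pairs with $g_y\ge\gamma$. For a walk $w$, let $I(w)$ be the set of labels $y$ such that all edges of $w$ lie in $H_y$. Call $w$ *rich* if $|I(w)|\ge\delta|Y|$.

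Call an ordered pair on one side *covered* if at least a $\delta$ fraction of the walks between its vertices are rich. Let $\kappa_o$ be the fraction of pairs on side $o$ that are covered.

**Claim 14.** $\mathrm{surv}_o\le1-\kappa_o+3\gamma$.

*Proof.* Fix a covered pair $(x,x')$. For each rich walk $w$ between them, $I(w)$ triggers all but a $\delta$ fraction of the types. By Markov's inequality, all but a $2\delta$ fraction of the types are triggered by at least half of these walks.

For such a type $z$, one tuple of $\mathcal E_z$ lies in $I(w)^s$ for at least a $\delta/(2D)$ fraction of all walks from $x$ to $x'$. At least $K$ paths $P$ carry this tuple, and they satisfy $d_P(x,x')\ge\zeta$. The product in $\mathrm{surv}_o$ is then at most $(1-\zeta)^K\le\gamma$. The claim follows because $2\delta+\gamma\le3\gamma$. ∎

**Claim 15.** $\kappa_A+\kappa_B\ge2\mu-10\gamma$.

*Proof.* Let $\mathrm{err}_{y,o}$ be the probability that a uniformly random walk starting on side $o$ lies in $H_y$ and has an uncovered pair of endpoints. Given such endpoints, the walk is rich with probability below $\delta$, and otherwise it lies in $H_y$ for less than a $\delta$ fraction of the labels. So $\mathbb E_y\,\mathrm{err}_{y,o}\le2\delta$.

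Fix $y$. Repeatedly delete from $H_y$ all vertices of degree below $\gamma N$. Let $H$ be the resulting graph and $\theta_y=|E(H)|/N^2$. We lose at most $2\gamma N^2$ edges, so $\mathbb E_y\theta_y\ge\mu-3\gamma$. For a vertex $x$ of $H$, let $d(x)\ge\gamma$ be its degree divided by $N$. Let $\kappa(x)$ be the fraction of vertices $x'$ on its side for which $(x,x')$ is covered.

Run the simple random walk $x=x_0,x_1,\dots,x_s$ on $H$. Given $x_{s-1}$, the pair $(x,x_s)$ is covered with probability at most $\kappa(x)/d(x_{s-1})$. Hence

$$\kappa(x)\ge\mathbb E[d(x_{s-1})]-\Pr[(x,x_s)\text{ is uncovered}].$$

Each particular walk has probability at most $(\gamma N)^{-s}$. Summing over the vertices of $H$ on side $o$ and dividing by $N$ gives

$$\kappa_o\ge\theta_y\,\mathbb E\left[\frac{d(x_{s-1})}{d(x_0)}\right]-\gamma^{-s}\,\mathrm{err}_{y,o},$$

where $x_0$ is now drawn from side $o$ with probability proportional to its degree.

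Since $s-1$ is odd, reversing the walk $(x_0,\dots,x_{s-1})$ for side $A$ gives exactly the corresponding distribution for side $B$. The two ratios are thus reciprocal, and their sum is at least 2. Therefore

$$\kappa_A+\kappa_B\ge2\theta_y-\gamma^{-s}(\mathrm{err}_{y,A}+\mathrm{err}_{y,B}),$$

which also holds if $H$ is empty. Averaging over $y$ yields $\kappa_A+\kappa_B\ge2\mu-6\gamma-4\delta\gamma^{-s}=2\mu-10\gamma$. ∎

Together, the two claims give $\mathrm{surv}_A+\mathrm{surv}_B\le2-2\mu+16\gamma$. ∎

## A.6. Proof of Theorem 2

Apply (F1) and then Algorithm 1. We may assume that the formula is large. The number $N$ is polynomial in its size, and $h$ and $M$ are constants. So all candidates and crowded thetas can be enumerated in polynomial time.

**Counting Edges.** By the Chernoff bound, every label appears on $(1+o(1))m_0/|Y|$ positive edges of $W$. By Lemma 5, every type has $(1+o(1))\Gamma$ candidates on each side. Since $m_0/|Z|\ge\sqrt N$, the Chernoff bound shows that $(1+o(1))Mm_0/|Z|$ candidates of each type are selected.

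All of this, together with Lemma 4, holds with probability $1-o(1)$. Then $G$ has $(1+o(1))M^2m_0$ edges of each sign.

**Short Odd Cycles.** An odd cycle of $G$ of length at most $k$ projects to an odd closed walk in $W$. This walk contains an odd cycle, which has a negative edge because the positive edges form a bipartite graph. By Lemma 4 that cycle is a page, so it has length $k$ and is the entire walk. Hence $G$ has no shorter odd cycle, and all its $k$-cycles are bad.

**Completeness.** Let $\chi$ satisfy the formula. Delete the positive edges with labels outside $I_\chi$ and the negative edges with types in $Z_\chi$. The labels along a page of type $z$ form a tuple of $\mathcal E_z$. By Lemma 3(2), we have thus covered all $k$-cycles. The deleted fraction of the edges is at most

$$\frac12\Big(\frac1s+\delta\Big)+\frac\delta2+o(1)\le\frac1{2s}+\varepsilon.\tag{5}$$

**Soundness in $W$.** Suppose the formula has value at most $1-\gamma_0$. Fix a labeling that satisfies Lemma 5 and has $(1+o(1))m_0$ positive edges.

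Let $F$ be any set of positive edges, and put $f_y=\nu_y\mathbf 1_F$. Say that a candidate *survives* $F$ if none of its $J$ paths is contained in $F$. The number of surviving candidates of type $z$ on side $o$ is exactly

$$\Gamma\cdot\mathbb E_{\phi\in\Phi_o}\prod_P\Big(\prod_{e\in P}\nu_{\ell_z(e)}(\phi(e))-\prod_{e\in P}f_{\ell_z(e)}(\phi(e))\Big).$$

Expand the outer product into $2^J$ terms, apply Lemma 5 to each, and collect the terms again. This replaces $\nu_y$ by 1 and $f_y$ by $\tilde f_y$, with error $o(1)$ in the expectation.

All functions are now bounded, so admitting non-injective maps changes the expectation by $O(1/N)$. After this change, the paths are independent given the poles. The average of the expectation over $z$ is therefore $\mathrm{surv}_o+o(1)$, for the functions $g_y=\tilde f_y$.

Moreover, $\mathbb E_y\mathbb E\tilde f_y=|F|/m_0+o(1)$. By Lemmas 3(3) and 6, the number of selected candidates that survive $F$ is a binomial variable with mean at most

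$$Mm_0\big(1-|F|/m_0+8\gamma+o(1)\big)\le2Mm_0.$$

By Bernstein's inequality, it exceeds its mean by more than $\gamma Mm_0$ with probability at most $\exp(-\gamma^2Mm_0/6)\le e^{-2m_0}$. There are only $2^{(1+o(1))m_0}$ sets $F$. So with probability $1-o(1)$ this happens for none of them.

Now consider a subgraph of $W$ without $k$-cycles, with positive edges $F$ and negative edges $F'$. Each edge of $F'$ comes from a selected candidate that survives $F$. Hence

$$\frac{|F|}{m_0}+\frac{|F'|}{Mm_0}\le1+9\gamma+o(1).\tag{6}$$

**Putting Everything Together.** For each $(i,j)\in[M]^2$, the vertex set $(A\times\{i\})\cup(B\times\{j\})$ induces a copy of $W$ in $G$. Each positive edge of $G$ lies in one such copy, and each negative edge lies in $M$ of them.

Summing (6) over all copies shows that a subgraph of $G$ without $k$-cycles has at most $(1+9\gamma+o(1))M^2m_0$ edges. Since $m=(2+o(1))M^2m_0$ and $\gamma=\varepsilon/6$, this is at most $(1/2+\varepsilon)m$. ∎

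## A.7. Proofs of Corollaries 7 and 8

For Corollary 7, apply Theorem 2 with a sufficiently small $\varepsilon'<1/2-\theta$. Add isolated edges until the graph has $m'=\lfloor(1/2-\varepsilon')m/\theta\rfloor$ edges. An unsatisfiable instance now gives $\mathrm{OPT}_k\ge\theta m'$. A satisfiable one gives

$$\frac{\mathrm{OPT}_k}{m'}\le\theta\,\frac{1/(2s)+\varepsilon'}{1/2-\varepsilon'}+o(1)<\frac\theta s+\varepsilon.$$

Taking polynomially many disjoint copies preserves these fractions and makes the maximum degree at most $n^\varepsilon$.

A certificate system as in the statement would give an Arthur–Merlin protocol for unsatisfiability: Arthur runs the reduction with public coins, and Merlin sends the certificate. Then $\mathsf{coNP}\subseteq\mathsf{AM}$, and the polynomial hierarchy collapses (Boppana et al., 1987).

For Corollary 8, let the error in Theorem 2 tend to zero. The ratio between the two cases tends to $\frac{1/2}{1/(2s)}=k-1$ for covering. For the maximum subgraph, it tends to $\frac{1/2}{1-1/(2s)}=\frac{k-1}{2k-3}$. A better approximation would thus place SAT in $\mathsf{BPP}$. ∎

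## A.8. Proof of Theorem 9

We carry a pseudo-expectation through the reduction, as in Tulsiani (2009).

Take a random formula from (F4) on $n_0$ variables. Remove all clauses that contain a variable with more than $\Delta$ occurrences. For a large constant $\Delta$, Markov's inequality shows that with probability at least $1/2$ this removes at most one percent of the clauses. We obtain a $\Delta$-formula of value at most $0.95$ with a satisfying pseudo-expectation $\tilde{\mathbb E}$ of degree $c_0n_0$.

Run Algorithm 1 on this formula with $\gamma_0=0.05$. Fix an outcome $G$ for which the edge counts and the soundness bound of Appendix A.6 hold. Then $\mathrm{OPT}_k(G)\ge(1/2-\varepsilon)m$.

For a positive edge $e$ with label $y$, substitute $x_e=\mathbf 1[y\notin I_\chi]$. For a negative edge of type $z$, substitute $x_e=\mathbf 1[z\in Z_\chi]$. By Lemma 3(1), these are polynomials of constant degree in $\chi$. The substitution therefore defines a pseudo-expectation of degree $\Omega(n_0)$ on the edge variables.

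By Lemma 3(2), for every $k$-cycle $C$ the product $\prod_{e\in C}(1-x_e)$ vanishes whenever certain $O(1)$ clauses hold. It depends on $O(1)$ variables, so it is a combination of the violation indicators of those clauses with coefficients of constant degree. Hence all cycle equations are satisfied, still with degree $\Omega(n_0)$.

Each indicator equals its own square and thus has nonnegative pseudo-expectation. The sums $\sum_y\mathbf 1[y\notin I_\chi]$ and $\sum_z\mathbf 1[z\in Z_\chi]$ are constants by Lemma 3(1). Each label lies on at most $(1/2+o(1))m/|Y|$ edges, and each type on at most $(1/2+o(1))m/|Z|$. Therefore $\tilde{\mathbb E}\sum_ex_e/m$ obeys the bound (5). Since the number of vertices of $G$ is polynomial in $n_0$, the theorem follows. ∎
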